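# Flocking under topological interactions without a preserved spanning tree

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study $n$ agents that align their velocities with those of their $m$ closest neighbors. Martin proved that such a group flocks when its velocities are close enough for a spanning tree of the interaction graph to be preserved. His test can be applied at any time, and we ask whether almost every flocking trajectory eventually passes it. The answer is no, because agents that approach one another flock by another mechanism. On a line, for every $m$, agents that all approach one another slowly enough flock, with no connectivity assumption. For $m=1$ we find conservation laws that survive the switches of the graph. Whenever approaching agents on a line do not collide, which is decided by an explicit inequality, these laws give the limit velocity and the limit formation in closed form. On an open set of initial states that formation is an exact lattice. In dimension $d\ge2$, for every $m$ and $n\ge 2m+2$, an open set of initial states flocks although the graph has a spanning tree during an arbitrarily small fraction of the time.

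## 1. Introduction

Consensus in a multi-agent system is usually derived from the connectivity of its communication network. For switching networks it is enough that the links, accumulated over time, keep forming spanning trees with sufficient weight [5, 14]. When the network depends on the positions of the agents, such a hypothesis concerns the unknown trajectory, and one would like to replace it by a condition on the initial state.

Under the topological rule observed in starlings [2], each agent listens to its $m$ closest neighbors. For this rule Martin [13] obtained a condition of the desired kind. He considers the subgraph $H_\rho$ of the edges that survive when all distances are disturbed by at most $\rho$. If $H_\rho$ has a spanning tree and the velocity diameter is at most $\rho$ times a constant computed from $H_\rho$, then $H_\rho$ is preserved and the velocities align. Further criteria for closest-neighbor models appear in [6, 7]. To our knowledge, all the criteria that can be read from the initial state start from a graph with a spanning tree.

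Martin's condition is not necessary, but one can wait and test it again later. This raises a question: *does almost every flocking trajectory satisfy the condition at some time?* One would expect so. The velocity diameter tends to zero, so the condition is eventually met if the limit formation has a spanning tree and no ties between distances. Formations with ties form a null set.

We show that this expectation is wrong: the dynamics can steer open sets of initial states exactly onto ties. When two groups approach each other, a link appears between them. It may break again, but the groups then resume their approach and restore it. Understanding this mechanism gives flocking conditions that use the directions of the velocities in place of connectivity, a possibility mentioned in the conclusion of [13].

Endless switching has been noticed before. Haskovec [10, Example 1] describes an agent oscillating between two groups that never align, under a rule in which only the second closest neighbor is heard. Chazelle [3] excludes endless switching from a metric model by adding hysteresis. Haskovec also remarks that the topological model does not seem to have invariants that predict the limit velocity [10, Remark 2]. We find such invariants for approaching agents on a line with $m=1$.

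Exact predictions on a line are known for other interaction rules. For symmetric weights they rest on adding a primitive of the weight to the velocity [9, 12]; see [11] for a symmetric topological version. The same device appears in follow-the-leader traffic models [1]. Our quantities $R_i$ and $L_i$ are of this type. They are not conserved when the graph switches, and the new point is that their running minima are. Finally, J. Chen [4] uses an invariant ordering of the velocities to predict the fragmentation of an expanding group under a metric rule.

### 1.1. Problem formulation

Let $1\le m\le n-1$. The agents $i\in\{1,\dots,n\}$ have positions $x_i\in\mathbb R^d$ and velocities $v_i\in\mathbb R^d$, with initial values $x_i^0,v_i^0$. They obey

$$
\dot x_i=v_i,\qquad \dot v_i=\sum_{j\ne i}a_{ij}(t)\,(v_j-v_i), \tag{1}
$$

where $a_{ij}=1$ if $j$ is one of the $m$ other agents closest to $i$, and $a_{ij}=0$ otherwise. Since ties matter here, we allow every way of resolving them. We only require

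$$
a_{ij}\in[0,1],\qquad \sum_{j\ne i}a_{ij}=m,\qquad \big(a_{ij}>0,\ a_{ih}<1\big)\ \Rightarrow\ \|x_j-x_i\|\le\|x_h-x_i\|. \tag{2}
$$

A *trajectory* is a locally absolutely continuous function $(x,v)$ on $[0,\infty)$, together with measurable weights, satisfying (1) and (2) almost everywhere. The admissible weights form a nonempty compact convex set that depends upper semicontinuously on $x$, so trajectories exist from every initial state [8]. Our results hold for all of them.

The convex hull of the velocities can only shrink, so the velocity diameter

$$
\Delta(t)=\max_{i,j}\|v_i(t)-v_j(t)\|
$$

is non-increasing. A trajectory *flocks* if all velocities converge to a common value $v^*$ and all relative positions converge. This holds whenever $\int_0^\infty\Delta<\infty$.

The interaction graph $G(t)$ contains the edge $(j,i)$ when $a_{ij}(t)>0$. A *spanning tree* is a set of edges along which every agent can be reached from one root. The edge $(j,i)$ is *permanent* if $a_{ij}=1$ almost everywhere on some half-line $[T,\infty)$.

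If Martin's condition holds at some time, his theorem yields a spanning tree of permanent edges. His proof covers the weights (2), since it only uses that they are nonnegative, sum to $m$, and equal $1$ on $H_\rho$. Hence a trajectory with no permanent spanning tree never satisfies his condition.

### 1.2. Approach

The argument has three parts.

(i) On a line, the topological rule preserves the order of the velocities of approaching agents. Agents may overtake each other, but this is harmless unless $m+1$ of them gather in a very short interval (Lemma 4). We rule out such a gathering (Lemma 5). The integral of $\Delta$ is then controlled by the initial length of the group.

(ii) For $m=1$, the order of the velocities forces two families of running minima to be constant (Lemma 6). Their values determine the limit.

(iii) In higher dimension, we let one group graze another. A single agent then alternates forever between the two groups, and the angle of approach controls the fraction of time during which they are linked.

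## 2. Flocking conditions for approaching agents

### 2.1. Compressive states

Let $d=1$. We call the initial state *compressive* if

$$
x_1^0<x_2^0<\dots<x_n^0\qquad\text{and}\qquad v_1^0>v_2^0>\dots>v_n^0 .
$$

This is an open condition, and it puts no constraint on $G(0)$. Results on the line also apply in $\mathbb R^d$ when all relative positions and relative velocities are parallel to one direction.

For $1\le i\le n-1$, define

$$
g_i=x_{i+1}-x_i,\qquad p_i=v_i-v_{i+1},\qquad R_i=g_i-v_i,\qquad L_i=g_i+v_{i+1}.
$$

From the initial state we compute

$$
r_i=\min_{j\le i}R_j(0),\qquad \ell_i=\min_{j\ge i}L_j(0),\qquad r=r_{n-1},\qquad \ell=\ell_1 .
$$

Agent $i$ is *right-locked* if $i\le n-1$ and $R_i(0)=r_i$. It is *left-locked* if $i\ge2$ and $L_{i-1}(0)=\ell_{i-1}$. Otherwise it is *free*. Agents $1$ and $n$ are never free.

The *reflection* $(x_i,v_i)\mapsto(-x_{n+1-i},-v_{n+1-i})$ preserves the system and the set of compressive states, and exchanges $R_i$ with $L_{n-i}$.

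### 2.2. Main results

The first result is a flocking condition in which the interaction graph plays no role.

**Theorem 1 (Flocking without connectivity).** *Let $d=1$ and let $m$ be arbitrary. Consider a compressive initial state, and put $\delta=\min_{1\le i\le n-m}(x^0_{i+m}-x^0_i)$. If*

$$
\Delta(0)\le 2^{-4-(n-m)/2}\,\delta, \tag{3}
$$

*then every trajectory flocks, and*

$$
\int_0^\infty\Delta(t)\,dt\le x_n^0-x_1^0+\frac{\Delta(0)}{m+1}.
$$

For one neighbor, the dependence on $n$ disappears and the limit can be computed.

**Theorem 2 (Exact limit).** *Let $d=m=1$, and consider any trajectory from a compressive initial state. If $r+\ell<0$, two agents meet in finite time. If $r+\ell\ge0$, which holds in particular when $\Delta(0)\le2\min_i g_i(0)$, then:*

*(a) No two agents ever meet, and the trajectory flocks.*

*(b) The limit velocity and the limit gaps are*

$$
v^*=\frac{\ell-r}{2},\qquad g_i^\infty=\max\,(r_i+v^*,\ \ell_i-v^*). \tag{4}
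$$

*(c) A right-locked agent follows its right neighbor at all times, and a left-locked agent its left neighbor. A free agent $i$ has no permanent incoming edge, and $g_{i-1}^\infty=g_i^\infty$.*

Thus each agent either never changes its neighbor or never settles on one. In the second case it ends exactly halfway between the two adjacent agents. Two free agents exclude a permanent spanning tree. Section 3 shows that, for $n\ge4$, this happens on a nonempty open set of initial states.

In higher dimension the answer to our question is negative for every $m$, in a stronger form.

**Theorem 3 (Flocking while mostly disconnected).** *Let $d\ge2$, $m\ge1$, $n\ge2m+2$ and $0<\varepsilon<1$. There is a nonempty open set of initial states from which every trajectory flocks, has weights in $\{0,1\}$ that switch only at isolated times, and satisfies*

$$
\limsup_{t\to\infty}\frac1t\,\big|\{s\in[0,t]:\ G(s)\text{ has a spanning tree}\}\big|\le\varepsilon .
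$$

*In particular, these trajectories have no permanent spanning tree.*

The bound on $n$ cannot be lowered. A graph with no spanning tree has two disjoint nonempty sets of agents that listen only to themselves, and each of them contains at least $m+1$ agents.

The theorems are proved in Section 2.5, after three lemmas.

### 2.3. Ordering of the velocities

In this section $d=1$. Put $k=m+1$, $a_{ii}=1$ and $F_i=\sum_j a_{ij}v_j$, so that

$$
\dot v_i=F_i-kv_i. \tag{5}
$$

Let $y_1\le\dots\le y_n$ be the positions in increasing order, and let $D_h=y_{h+m}-y_h$ for $1\le h\le n-m$.

Call a time *regular* if (1) and (2) hold at that time and agents with equal positions have equal velocities. Almost every time is regular, because the simple zeros of the $C^1$ functions $x_i-x_j$ are isolated. At a regular time each $y_h$ is differentiable, and $\dot y_h$ is the velocity of the agents located at $y_h$.

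**Lemma 4.** *Suppose that, at a regular time, all $D_h$ are positive and $\dot y_h\ge\dot y_{h+k}$ for $1\le h\le n-k$. Then $x_i<x_j$ implies $F_i\ge F_j$. Moreover, for all $i,j$,*

$$
|F_i-F_j|\le\sum_{h=1}^{n-k}(\dot y_h-\dot y_{h+k}). \tag{6}
$$

*Proof.* For $q\in(0,n]$ put $X(q)=y_{\lceil q\rceil}$ and $V(q)=\dot y_{\lceil q\rceil}$. By (2), agent $i$ gives weight $1$ to all agents in an open interval centered at $x_i$, and weight $0$ to all agents outside its closure. Hence there is $\alpha_i\in[0,n-k]$ such that the measure with mass $a_{ij}$ at each $x_j$ is the image under $X$ of Lebesgue measure on $(\alpha_i,\alpha_i+k)$. The time being regular,

$$
F_i=\Phi(\alpha_i),\qquad\text{where }\ \Phi(\alpha)=\int_\alpha^{\alpha+k}V(q)\,dq .
$$

By hypothesis $\Phi'(\alpha)=V(\alpha+k)-V(\alpha)\le0$ almost everywhere. The right-hand side of (6) equals $\Phi(0)-\Phi(n-k)$, which proves (6).

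It remains to show that $x_i<x_j$ implies $\alpha_i\le\alpha_j$. The weights of agent $i$ minimize $\sum_h a_{ih}(x_h-x_i)^2$ among all weights in $[0,1]$ with sum $k$. So $\alpha_i$ minimizes $\int_\alpha^{\alpha+k}(X(q)-x_i)^2dq$. Compare $\alpha_i$ with $\alpha_j$ in the problems of agents $i$ and $j$, and add the two inequalities. This gives

$$
(x_j-x_i)\big(M(\alpha_j)-M(\alpha_i)\big)\ge0,\qquad\text{where }\ M(\alpha)=\int_\alpha^{\alpha+k}X(q)\,dq .
$$

Since $M'\ge\min_hD_h>0$, we obtain $\alpha_i\le\alpha_j$. ∎

The next lemma shows that the $m$ neighbors of an agent who looks only to its right cannot be compressed much.

**Lemma 5.** *Let $1\le h\le n-m$ and $S_h=\sum_{b=1}^m(y_{h+b}-y_h)$. Suppose that $h=1$, or that $y_h-y_{h-1}>D_h$ throughout the time interval $(s,t)$. Then $S_h(t)\ge S_h(s)-\Delta(0)$.*

*Proof.* On $(s,t)$ the set $I$ of agents of rank at least $h$ does not change, and $y_h=\min_{i\in I}x_i$. The accelerations are bounded, so $y_h$ is the sum of a concave function and a quadratic one. The singular part of the derivative of $\dot y_h$ is therefore nonpositive. For regular times $s<s'<t'<t$ this gives

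$$
\dot y_h(t')-\dot y_h(s')\le\int_{s'}^{t'}\ddot y_h ,
$$

where $\ddot y_h$ is the almost everywhere derivative.

Almost everywhere on the set $\{y_h=x_i\}$ we have $\ddot y_h=\dot v_i$. An agent $i$ located at $y_h$ is farther than $D_h$ from all agents of rank less than $h$. So at regular times $F_i=\sum_{b=0}^m\dot y_{h+b}$, that is, $\dot v_i=\dot S_h$. It follows that

$$
S_h(t')-S_h(s')\ge\dot y_h(t')-\dot y_h(s')\ge-\Delta(0),
$$

because all velocities stay in an interval of length $\Delta(0)$. Let $s'\to s$ and $t'\to t$. ∎

### 2.4. Conservation of the running minima

Let $d=m=1$ and let the initial state be compressive. Denote by $T\in(0,\infty]$ the first time at which two agents meet. On $[0,T)$, an agent can only listen to the two adjacent ones. With $\theta_i=a_{i,i+1}$, $\theta_1=1$ and $\theta_n=0$, the system reads

$$
\dot v_i=(1-\theta_i)\,p_{i-1}-\theta_i\,p_i,\qquad
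\theta_i=\begin{cases}1&\text{if }g_i<g_{i-1},\\0&\text{if }g_i>g_{i-1}.\end{cases} \tag{7}
$$

The terms in $p_0$ and $p_n$ have zero coefficients and are omitted.

**Lemma 6 (Conservation laws).** *On $[0,T)$, for $1\le i\le n-1$,*

$$
p_i(t)\ge e^{-2t}p_i(0),\qquad \min_{j\le i}R_j(t)=r_i,\qquad \min_{j\ge i}L_j(t)=\ell_i .
$$

*If agent $i$ is right-locked, then $\theta_i\equiv1$. Otherwise $R_i(t)>r_i$ for all $t<T$. The reflected statements hold for left-locked agents.*

*Proof.* As long as all $p_j$ are positive, (7) gives

$$
\dot p_i=(1-\theta_i)p_{i-1}+\theta_{i+1}p_{i+1}-(1+\theta_i-\theta_{i+1})p_i\ge-2p_i .
$$

So they remain positive and satisfy the first bound.

We treat the minima of $R$ by induction on $i$. Since $\dot R_i=-p_i-\dot v_i$, the quantity $R_i$ is constant on any interval on which $\theta_i=1$. In particular $R_1$ is constant.

Let $i\ge2$ and assume that $\min_{j<i}R_j\equiv r_{i-1}$. Consider the relatively closed set

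$$
Z=\{t\in[0,T):\ R_i(t)\le r_{i-1}\}.
$$

At a time $t\in Z$,

$$
0\ge R_i-R_{i-1}=g_i-g_{i-1}+p_{i-1}.
$$

As $p_{i-1}>0$, we have $g_i<g_{i-1}$ in a neighborhood of $t$. In that neighborhood $\theta_i=1$ and $R_i$ is constant. Hence $Z$ is also open, and it is either $[0,T)$ or empty.

The first case occurs exactly when agent $i$ is right-locked, and then $\theta_i\equiv1$ and $R_i\equiv r_i$. In the second case $R_i(t)>r_{i-1}=r_i$ for all $t$. In both cases $\min_{j\le i}R_j\equiv r_i$. The statements on $L$ follow by reflection. ∎

### 2.5. Proofs

**Proof of Theorem 1.** Put $\eta=\Delta(0)/k$. Say that two agents *have met* by time $t$ if their positions were equal at some time in $[0,t]$. Consider the following properties at time $t$:

- (A) $v_i>v_j$ for every pair $i<j$ that has not met;
- (B) $|x_i-x_j|<2\eta$ for every pair that has met;
- (C) $D_h>2\eta$ for all $h$.

They hold at time $0$. If they hold at some time, they hold shortly afterwards. To prove them for all times, it therefore suffices to assume them on $[0,T)$, with $T<\infty$, and to deduce them at $T$.

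At a regular time $t<T$, agents of ranks $h$ and $h+k$ are more than $2\eta$ apart by (C). By (B) they have not met, so they are in their initial order, and (A) gives $\dot y_h>\dot y_{h+k}$. Thus Lemma 4 applies almost everywhere on $[0,T]$.

*Property (A).* If $i<j$ have not met by time $T$, then (5) and Lemma 4 give $\frac{d}{dt}(v_i-v_j)\ge-k(v_i-v_j)$ on $[0,T]$. Hence $v_i(T)>v_j(T)$.

*Property (B).* Suppose that $i$ and $j$ have met by time $t\le T$, and that $z=x_j-x_i$ is positive at $t$; here we do not assume $i<j$. Let $s$ be their last meeting time before $t$. On $(s,t)$,

$$
\frac{d}{dt}(\dot z+kz)=F_j-F_i\le0 .
$$

So $\dot z+kz\le\dot z(s)\le\Delta(0)$. Since $z(s)=0$, we get $z(t)\le\eta$. Thus agents that have met stay within distance $\eta$ up to time $T$.

*Property (C).* By what precedes, for $i<j$ the difference $x_j-x_i$ decreases until the first meeting and then stays in $[-\eta,\eta]$. It therefore increases by at most $2\eta$ between any two times in $[0,T]$. The inequalities $x_i\le x_j+\eta$ for $i<j$ also give $|y_h-x_h|\le\eta$. Consequently each difference $y_{h+b}-y_h$ increases by at most $6\eta$ between any two times.

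Now $D_h$ equals $S_h$ minus $m-1$ such differences. On any interval $(s,t)\subset[0,T]$ to which Lemma 5 applies, we obtain

$$
D_h(t)\ge D_h(s)-\Delta(0)-6(m-1)\eta\ge D_h(s)-7\Delta(0). \tag{8}
$$

Let $\mu_h=\min_{[0,T]}D_h$. By (8), $\mu_1\ge\delta-7\Delta(0)$. For $h\ge2$ and $t\le T$, let $s$ be the last time in $[0,t]$ at which $y_h-y_{h-1}\le D_h$. At that time

$$
D_{h-1}\le y_{h+m}-y_{h-1}\le2D_h .
$$

If there is no such time, take $s=0$, where $D_h\ge\delta$. In both cases (8) applies, and

$$
\mu_h\ge\min(\delta,\ \mu_{h-1}/2)-7\Delta(0).
$$

By induction, $\mu_h\ge2^{1-h}\delta-14\Delta(0)$. By reflection, the same bound holds with $n-m+1-h$ in place of $h$ on the right-hand side. Using the better of the two and (3),

$$
\mu_h\ge2^{(1-n+m)/2}\,\delta-14\Delta(0)\ge(16\sqrt2-14)\,\Delta(0)>2\eta .
$$

Thus (A), (B) and (C) hold for all times.

*Contraction of the diameter.* Let $\Lambda=\sum_{h=1}^{n-k}(y_{h+k}-y_h)\ge0$. By (5) and (6),

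$$
\dot\Delta\le-k\Delta-\dot\Lambda\qquad\text{almost everywhere.}
$$

Hence $k\int_0^\infty\Delta\le\Delta(0)+\Lambda(0)$. Each gap is counted at most $k$ times in $\Lambda$, so $\Lambda(0)\le k(x_n^0-x_1^0)$. This gives the stated bound, and the trajectory flocks. ∎

**Proof of Theorem 2.** We have $r+\ell\ge2\min_ig_i(0)-\Delta(0)$, which justifies the sufficient condition in the statement. If $r+\ell\ge0$, Lemma 6 gives, on $[0,T)$,

$$
2g_i=R_i+L_i+p_i\ge e^{-2t}p_i(0).
$$

Therefore $T=\infty$.

From now on we assume only that $T=\infty$. Then $\Delta=v_1-v_n=-\frac{d}{dt}(x_n-x_1)$, so $\int_0^\infty\Delta\le x_n^0-x_1^0$ and the trajectory flocks. Letting $t\to\infty$ in Lemma 6 gives

$$
\min_{j\le i}g_j^\infty=r_i+v^*,\qquad\min_{j\ge i}g_j^\infty=\ell_i-v^*. \tag{9}
$$

In particular $r+v^*=\ell-v^*=\min_jg_j^\infty\ge0$. This proves the formula for $v^*$. It also shows that $T=\infty$ forces $r+\ell\ge0$, which completes the first assertion and (a).

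We shall use the following fact twice:

(∗) There are no agents $b<c$ such that $\theta_b=0$ and $\theta_c=1$ almost everywhere on a half-line.

Indeed, by (7) the positive quantity $v_b-v_c$ would be non-decreasing on that half-line, whereas it tends to $0$.

Suppose that $g_i^\infty$ exceeds both minima in (9). Then there is $b\le i$ with $g_{b-1}^\infty<g_b^\infty$, and there is $c>i$ with $g_c^\infty<g_{c-1}^\infty$. Eventually $\theta_b=0$ and $\theta_c=1$, contradicting (∗). So $g_i^\infty$ equals the larger of the two minima, which proves (b).

The part of (c) on locked agents is in Lemma 6. Let $i$ be free. Then $r_i=r_{i-1}$ and $\ell_{i-1}=\ell_i$, so $g_{i-1}^\infty=g_i^\infty$ by (4).

Suppose that $\theta_i=1$ almost everywhere on a half-line. Then $R_i$ is eventually constant, and by Lemma 6 this constant exceeds $r_i$. So $g_i^\infty>r_i+v^*$, and (4) yields

$$
\ell_i-v^*=g_i^\infty>r+v^*=\ell-v^* .
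$$

Thus $\ell_{i-1}=\ell_i>\ell$, and the minimum $\ell$ is attained at some index $j<i-1$. Agent $j+1<i$ is then left-locked, contradicting (∗). By reflection, $\theta_i=0$ on a half-line is impossible too. ∎

*Remark.* Suppose that the weights in (1) are multiplied by $\psi(|x_j-x_i|)$, with $\psi$ positive and continuous on $(0,\infty)$. Let $\Psi$ be a primitive of $\psi$, and put $R_i=\Psi(g_i)-v_i$ and $L_i=\Psi(g_i)+v_{i+1}$. Before the first meeting, the $p_i$ stay positive and the running minima are conserved, by the same proof. If $\Psi(0^+)=-\infty$, as for $\psi(g)=1/g$, the bound $2\Psi(g_i)\ge r+\ell$ excludes meetings. For such weights and $d=m=1$, *every* compressive state flocks, and (4) holds with $\Psi(g_i^\infty)$ in place of $g_i^\infty$.

**Proof of Theorem 3.** We keep the notation $k=m+1$.

*The reference formation.* Let $e_1,e_2$ be orthonormal vectors. Put $B=\{1,\dots,m+1\}$, $A=\{m+2,\dots,2m+2\}$ and $c=m+2$. Define a formation $\bar x$ as follows:

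- $\bar x_1=0$, $\bar x_2=-e_1$ and $\bar x_c=e_2$;
- the other agents of $B$ lie at distinct points strictly between $-e_1$ and $-0.9\,e_1$;
- the other agents of $A$ lie at distinct points strictly between $e_2$ and $1.1\,e_2$;
- $\bar x_j=10^je_1$ for $j>2m+2$.

Suppose that all relative positions are within a small enough distance $\gamma$ of those of $\bar x$. Then each agent of $A$ listens to the rest of $A$, and each agent of $B\setminus\{1\}$ listens to the rest of $B$. Each $j>2m+2$ listens to a fixed set of agents of smaller index. Agent $1$ listens to $3,\dots,m+1$, and its remaining weights are $a_{1c}=\theta$ and $a_{12}=1-\theta$. With

$$
\sigma=\tfrac12\big(\|x_1-x_2\|^2-\|x_1-x_c\|^2\big),
$$

we have $\theta=1$ if $\sigma>0$ and $\theta=0$ if $\sigma<0$. When $\theta=0$, the groups $A$ and $B$ listen only to themselves, so there is no spanning tree.

Put $\beta=\varepsilon/(3k)$ and $\mathbf e=e_1+\beta e_2$. We take $\gamma$ small compared with $\beta$, and then $\lambda\in(0,\gamma]$ small compared with $\beta\gamma$. The constants in $O(\cdot)$ depend only on $m$ and $n$. Our nonempty open set consists of the initial states such that:

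- all relative positions are at distance less than $\gamma/2$ from those of $\bar x$, and $-\lambda<\sigma<0$;
- $\|v_j-\lambda\mathbf e\|<\gamma\lambda$ for $j\in B$, and $\|v_j\|<\gamma\lambda$ for $j\notin B$.

Let $T$ be the first time at which some relative position is at distance $\gamma$ from its reference value. We work on $[0,T)$.

*Reduction to a scalar system.* The mean velocity of $A$ is constant and of size $O(\gamma\lambda)$. We pass to the frame in which it vanishes. Let $u=v_1$, and let $w$ be the mean of $v_2,\dots,v_{m+1}$. The velocities $v_j$ for $j\in A$, and the differences $v_j-w$ for $j\in B\setminus\{1\}$, all solve $\dot z=-kz$. Hence

$$
\dot u=m(w-u)-\theta w+O(\gamma\lambda e^{-kt}),\qquad\dot w=u-w .
$$

With the same function $\theta(t)$, define scalars $U,W$ by

$$
\dot U=m(W-U)-\theta W,\qquad\dot W=U-W,\qquad U(0)=W(0)=1. \tag{10}
$$

The off-diagonal coefficients of (10) are nonnegative, so it obeys the comparison principle. In particular $U\ge e^{-mt}$ and $W\ge e^{-t}$. Since $\frac{d}{dt}(W-U)=-k(W-U)+\theta W$, we also have $U\le W\le1$.

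Each coordinate of $(u-\lambda U\mathbf e,\ w-\lambda W\mathbf e)$ solves the equations of (10) with initial value $O(\gamma\lambda)$ and with a source $O(\gamma\lambda e^{-kt})$ in the first equation. Compare it with $\pm\phi\,(U,W)$, where $\phi=C\gamma\lambda(2-e^{-t})$ and $C$ is large. The function $\phi\,(U,W)$ has source $\dot\phi\,(U,W)\ge(C\gamma\lambda e^{-kt},0)$. We conclude that

$$
\begin{aligned}
v_1&=\lambda U\mathbf e+O(\gamma\lambda W),\\
v_j&=\lambda W\mathbf e+O(\gamma\lambda W)&&\text{for }j\in B\setminus\{1\},\\
v_j&=O(\gamma\lambda W)&&\text{for }j\in A.
\end{aligned} \tag{11}
$$

We have

$$
\dot\sigma=\langle x_1-x_2,\,v_1-v_2\rangle+\langle x_c-x_1,\,v_1-v_c\rangle, \tag{12}
$$

with $x_1-x_2=e_1+O(\gamma)$ and $x_c-x_1=e_2+O(\gamma)$. So $\dot\sigma/\lambda=U-W+\beta U+O(\gamma W)$, which we write as

$$
\dot\sigma/\lambda=(1+\beta)\dot W+\kappa W,\qquad\kappa(t)=\beta+O(\gamma)\in[\beta/2,\,3\beta/2]. \tag{13}
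$$

Note that $\kappa\le1/(2k)$.

*A trapping region.* Put

$$
Y=(1+\beta)W-\sigma/\lambda,\qquad P=U+mW,\qquad q=Y/P .
$$

Then $mW\le P\le kW$, and (10) and (13) give

$$
\dot Y=-\kappa W,\qquad\dot P=-\theta W,\qquad\dot q=\frac WP\,(\theta q-\kappa).
$$

Initially $1<Y<3$ and $P=k$, so $1/k<q<2$.

If $1/(2k)<q\le1/k$, then $Y\le W$. Hence $\sigma>0$, $\theta=1$ and $\dot q>0$. If $q\ge2$, then $Y\ge2W$. Hence $\sigma<0$, $\theta=0$ and $\dot q<0$.

Therefore $1/k\le q\le2$ on $[0,T)$, which implies $W/2\le Y\le2kW$. The equation for $Y$ now gives

$$
e^{-3\beta t}\le Y(t)\le3e^{-\beta t/(4k)}. \tag{14}
$$

*Flocking.* By (11) and (14), $\int_0^T\|v_j\|=O(\lambda/\beta)$ for $j\in A\cup B$. For $j>2m+2$, the quantity $\dot v_j+mv_j$ is a sum of $m$ velocities of smaller index, so the same bound follows by induction. By the choice of $\lambda$, relative positions move by less than $\gamma/4$ on $[0,T)$. Thus $T=\infty$ and $\int_0^\infty\Delta<\infty$.

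*Time spent connected.* We have $\theta=-\dot P/W\le-k\dot P/P$, and $P\ge Y/2\ge e^{-3\beta t}/2$. Hence

$$
\int_0^t\theta\le k\log\frac{P(0)}{P(t)}\le\varepsilon t+k\log(2k).
$$

The theorem follows once we show that the zeros of $\sigma$ are isolated, since then $\theta\in\{0,1\}$ almost everywhere.

*The switching times are isolated.* Differentiating (12) gives $\ddot\sigma=(1-\theta)f_0+\theta f_1$, where $f_0$ and $f_1$ are polynomials in the state, hence locally Lipschitz in time. By (11) and $\lambda\le\gamma$,

$$
f_\nu/\lambda=\big((1+\beta)m+1\big)(W-U)-(1+\beta)\nu W+O(\gamma W),\qquad\nu\in\{0,1\}.
$$

Suppose that $\sigma=\dot\sigma=0$ at a time $t_0$. By (13), $(1+\beta)(W-U)=\kappa W$ at $t_0$, so the first term above lies in $[\beta W/2,\,W/2]$. Hence $f_0>0>f_1$ near $t_0$. There the function

$$
E=\tfrac12\dot\sigma^2+f_0\max(-\sigma,0)-f_1\max(\sigma,0)
$$

is nonnegative, and almost everywhere

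$$
\dot E=\dot f_0\max(-\sigma,0)-\dot f_1\max(\sigma,0).
$$

So $|\dot E|$ is at most a constant times $E$, and $E$ vanishes near $t_0$ by Gronwall's lemma. The set $\{\sigma=\dot\sigma=0\}$ is thus both open and closed. It does not contain $0$, so it is empty, and all zeros of $\sigma$ are simple. ∎

## 3. Analysis of the limit formation

Throughout this section $d=m=1$.

### 3.1. Lattices

System (1) contains no attraction, no repulsion and no preferred distance. It nevertheless produces exactly equal spacings from irregular data.

**Corollary 7.** *Consider the compressive states such that $R_1(0)<R_j(0)$ for all $j>1$, $L_{n-1}(0)<L_j(0)$ for all $j<n-1$, and $\Delta(0)<g_1(0)+g_{n-1}(0)$. They form a nonempty open set. On this set, the agents $2,\dots,n-1$ are free, and every trajectory flocks with*

$$
g_1^\infty=\dots=g_{n-1}^\infty=\frac{g_1(0)+g_{n-1}(0)-\Delta(0)}2,\qquad
v^*=\frac{v_1^0+v_n^0+g_{n-1}(0)-g_1(0)}2 .
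$$

*For $n\ge4$, there is no permanent spanning tree.*

*Proof.* The inequalities are strict, and they hold for equal gaps and small compressive velocities. They give $r_i=R_1(0)$ and $\ell_i=L_{n-1}(0)$ for all $i$, and $r+\ell>0$. Theorem 2 applies. ∎

In this set the inner gaps may be arbitrarily large, and the limit does not depend on them. The next result shows that large random compressive groups behave in almost the same way.

**Corollary 8.** *Let the initial gaps be the first $n-1$ terms of an i.i.d. sequence with essential infimum $g_->0$. Let $v_i^0=f\big(\frac{i-1}{n-1}\big)$, where $f$ is continuous and strictly decreasing on $[0,1]$ and $f(0)-f(1)<2g_-$. Almost surely, the group flocks for every $n$, and as $n\to\infty$:*

*(a) $v^*\to\frac12\big(f(0)+f(1)\big)$;*

*(b) the limit formation contains an exact arithmetic progression of $n-o(n)$ consecutive agents, whose step tends to $g_--\frac12\big(f(0)-f(1)\big)$;*

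*(c) $n-o(n)$ agents are free.*

*Proof.* Almost surely $r\ge g_--f(0)$ and $\ell\ge g_-+f(1)$, so Theorem 2 applies. Fix a rational $\tau\in(0,1)$. By the Borel–Cantelli lemma, the smallest of the first $\lfloor\tau n\rfloor$ gaps and the smallest of the last $\lfloor\tau n\rfloor$ gaps both tend to $g_-$ almost surely. Letting $\tau\to0$ gives $r\to g_--f(0)$ and $\ell\to g_-+f(1)$. This proves (a).

Let $i_-$ be the last index minimizing $R_j(0)$, and $i_+$ the first index minimizing $L_j(0)$. If $j-1\ge\tau(n-1)$, then $R_j(0)\ge g_--f(\tau)$, which exceeds $r$ for large $n$. Hence $i_-=o(n)$, and likewise $i_+=n-o(n)$.

For $i_-\le i\le i_+$ we have $r_i=r$ and $\ell_i=\ell$, so $g_i^\infty=(r+\ell)/2$ by (4). This proves (b). The agents $i$ with $i_-<i\le i_+$ are free, which proves (c). ∎

The limit velocity is thus the midrange of the initial velocities, whereas a symmetric rule would give their mean. If the law of the gaps has no atoms, $G(0)$ has one connected component for each local minimum of the gap sequence, that is, about $n/3$ components.

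### 3.2. Examples

The following values are computed exactly from (4). Take six agents with

$$
x^0=(0,4,13,18,26,30),\qquad v^0=(3,2,1,0,-1,-3).
$$

The initial graph consists of the three separate pairs $\{1,2\}$, $\{3,4\}$ and $\{5,6\}$. We find $R(0)=(1,7,4,8,5)$ and $L(0)=(6,10,5,7,1)$, so $r=\ell=1$. The group flocks with $v^*=0$, and all five gaps tend to $1$.

Now increase the first gap from $4$ to $8$, keeping the other gaps and the velocities. Then $R(0)=(5,7,4,8,5)$, and agent $3$ becomes right-locked. The limit is

$$
v^*=-\tfrac32,\qquad g^\infty=\left(\tfrac72,\tfrac72,\tfrac52,\tfrac52,\tfrac52\right).
$$

It consists of two lattices joined at the locked agent.

For three agents, the oscillation of a free agent can be seen directly. From (7), $\Delta(t)=\Delta(0)e^{-t}$, and away from ties the ratio $z=(g_1-g_2)/\Delta$ solves

$$
\ddot z=z-\operatorname{sign}z .
$$

For a compressive state with $r+\ell\ge0$, agent $2$ is free exactly when $|z|+|\dot z|<1$. Apart from the origin, this region is filled with periodic orbits, on which $\dot z^2-(1-|z|)^2$ is constant. The middle agent therefore changes its neighbor periodically, while the amplitude of its oscillation around the midpoint decays like $e^{-t}$.

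## 4. Conclusion

A preserved spanning tree is not a generic feature of flocking under topological interactions. For $n\ge2m+2$, open sets of initial states flock without one, both when $d\ge2$ and when $d=m=1$. On a line, slow mutual approach can replace connectivity for every $m$. For $m=1$ and compressive data without collisions, conserved running minima determine the limit velocity, the limit formation, and the set of agents that never settle on a neighbor.

Several questions remain open. For $d=1$ and $m\ge2$, Theorem 1 gives flocking, but we have not determined the limit, nor whether a permanent spanning tree typically appears. We do not know whether the exponential factor in (3) is needed. For $m=1$, Theorem 2 says nothing after a collision, and the bound on $\int\Delta$ gives $\Delta(t)\le(x_n^0-x_1^0)/t$ but not the asymptotic rate of alignment. Finally, it would be interesting to know whether the lattices of Corollary 7 persist under perturbations that leave the line.
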